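# Best Interpolation in a Strip: Diagonal Dominance and Query Complexity of the Reduced Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the interpolation of $n$ points by a function that lies between two given functions $e$ and $d$ and has the least $L^2$ norm of the second derivative. For $e$ and $d$ linear between the knots, Dontchev and Kolmanovsky reduced this problem to the minimization of a convex function $\phi$ of the slopes at the knots, and proved that the reduced problem is Tikhonov well-posed. We show that, for arbitrary $e$ and $d$ admitting an interpolant, $\phi$ is diagonally dominant with the same constant as in the absence of constraints. In particular, the nonlinear Jacobi iteration contracts in the maximum norm with the sharp factor $1/2$. If the data points lie in the interior of the strip, then $\phi$ has a locally Lipschitz gradient, and an initial error $\Delta\ge2\epsilon$ in the slopes can be reduced to $\epsilon$ by solving $O(n\log(\Delta/\epsilon))$ problems with two knots, with an absolute constant. For general continuous constraints, no deterministic method that accesses the constraints only through such problems can improve the order $n\log(1/\epsilon)$.

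**Keywords:** constrained interpolation, cubic splines, obstacles, diagonal dominance, complexity

## 1. Introduction

By a theorem of Holladay [9], the natural cubic spline minimizes $\|f''\|_{L^2}$ among the functions taking given values $y_i$ at given knots $t_1<\dots<t_n$, $n\ge2$. Put
$$h_i=t_{i+1}-t_i,\qquad w_i=1/h_{i-1}+1/h_i,$$
where, here and below, terms containing $h_0$ or $h_n$ are omitted. The slopes $z_i=f'(t_i)$ of this spline solve a linear system with left-hand sides
$$z_{i-1}/h_{i-1}+2w_iz_i+z_{i+1}/h_i .$$
Each diagonal entry is twice the sum of the other entries in its row. Hence, on every mesh, the Jacobi iteration halves the error, the residual controls the error, and local changes of the data have an exponentially decaying effect. In beam theory the same fact explains the convergence of the moment distribution method of Hardy Cross, see Volokh [15].

We ask whether these properties persist for the problem of best interpolation in a strip:
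$$\begin{aligned}&\|f''\|_{L^2}\to\min,\qquad f\in W^{2,2}[t_1,t_n],\\ &f(t_i)=y_i,\quad i=1,\dots,n,\qquad e(t)\le f(t)\le d(t)\ \text{ for all } t\in[t_1,t_n].\end{aligned}\tag{1}$$
Dontchev and Kolmanovsky [7] reduced (1) to the problem
$$\phi(z)=\sum_{i=1}^{n-1}\phi_i(z_i,z_{i+1})\to\min,\qquad z\in\mathbf R^n,\tag{2}$$
where $\phi_i(p,q)$ is the value of the *local problem*
$$\begin{aligned}&\|f''\|^2_{L^2[t_i,t_{i+1}]}\to\min,\qquad e\le f\le d\ \text{ on }[t_i,t_{i+1}],\\ &f(t_i)=y_i,\quad f'(t_i)=p,\quad f(t_{i+1})=y_{i+1},\quad f'(t_{i+1})=q.\end{aligned}\tag{3}$$
Their analysis uses the interiority condition
$$\limsup_{t\to t_i}e(t)<y_i<\liminf_{t\to t_i}d(t),\qquad i=1,\dots,n.\tag{4}$$

**Theorem 1.1** ([7, Theorem 3.1]). *Let $e$ and $d$ be linear in each $(t_i,t_{i+1})$, let $\inf(d-e)>0$, and let (4) hold. Then $\phi$ is convex and coercive, and every minimizing sequence of (2) converges to its unique minimizer.*

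This result gives no rate. It was conjectured in [7, Remark 3.1] that $\nabla\phi$ may jump when the pattern of contact with the constraints changes. General continuous constraints were treated there through problems of increasing dimension, again without a rate.

In the present paper $e$ and $d$ are arbitrary functions with values in $[-\infty,+\infty]$. *Our only standing assumption is that (1) has a feasible function.* The feasible set is closed and convex, so (1) has a unique solution $f^*$. Its vector of slopes $z^*$ is the unique solution of (2), where an infeasible local problem is given the value $+\infty$. Condition (4) is imposed only where indicated.

Our main result, Theorem 3.1, states that constraints never weaken the diagonal dominance described above. It yields error bounds and global convergence rates whose constants do not depend on the constraints or the data. Under (4) it also excludes the conjectured jumps and leads to a method that solves $O(n\log(1/\epsilon))$ local problems. Section 2 contains the analysis of a single interval, on which these results rest. In Section 4 we prove a matching lower bound on the number of local problems for continuous constraints. Section 5 gives examples showing that the constants in Theorem 3.1 are sharp.

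The structure of the solution of (1) was studied by Opfer and Oberle [13] for nonnegative interpolation, and by Dontchev [6] and Andersson and Elfving [1] for piecewise linear and cubic constraints. A Newton-type method is also proposed in [1]. For the different constraint $f''\ge0$, Irvine et al. [10] proved global convergence of the Jacobi and Gauss–Seidel methods, and Dontchev et al. [8] established superlinear convergence of Newton's method. Recently Arai and Kitahara [2] gave a cutting-plane method, with a sublinear rate bound, for nonnegative smoothing splines with fixed knots.

Relaxation of one slope in (2) is a step of a Schwarz method. Linear convergence of such methods in the energy norm is known for variational inequalities, see Badea et al. [3] and, for fourth-order problems, Park [14]. The rates there are expressed through the constants of a stable decomposition. We know of no earlier sharp maximum-norm estimates or lower complexity bounds for (2).

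## 2. The problem with two knots

Fix $[a,b]=[t_i,t_{i+1}]$ and put $h=b-a$. We write $V=\phi_i$ and denote the solution of (3) by $f_{p,q}$. For a finite set $X\subset(a,b)$, let $v_X(p,q)$ be the $C^2$ cubic spline with interior knots $X$ that vanishes on $X\cup\{a,b\}$ and has end slopes $p,q$. The geometric growth of the slopes of such splines is classical, see Birkhoff and de Boor [5]. We need a form of it in which only the total length $h$ appears.

**Lemma 2.1.** *Let $v=v_X(p,q)$, and let $\ell_0$ be the distance from $a$ to $X\cup\{b\}$.*

(a) *$\|v'\|_\infty\le\max\{|p|,|q|\}$ and $|v''(a)|\le6\max\{|p|,|q|\}/\ell_0$.*

(b) *If $(p,q)=(0,1)$, then $-1/h\le-v''(a)\le2/h$. The upper bound is attained when $X$ is empty, and the lower bound when $X$ is a single point.*

**Proof:** Let $a=x_0<\dots<x_{k+1}=b$ be the knots, and put $\ell_j=x_{j+1}-x_j$ and $m_j=v'(x_j)$. On $[x_j,x_{j+1}]$, with $u=(t-x_j)/\ell_j$,
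$$v(t)=\ell_j\,u(1-u)\big(m_j(1-u)-m_{j+1}u\big).\tag{5}$$
Thus $-v''(a)=(4m_0+2m_1)/\ell_0$, and the continuity of $v''$ means that
$$\frac{m_{j-1}}{\ell_{j-1}}+2\Big(\frac1{\ell_{j-1}}+\frac1{\ell_j}\Big)m_j+\frac{m_{j+1}}{\ell_j}=0,\qquad j=1,\dots,k.\tag{6}$$
It follows that $|m_j|\le\frac12\max\{|m_{j-1}|,|m_{j+1}|\}$ for these $j$, so all $|m_j|$ are at most $\max\{|p|,|q|\}$. In the derivative of (5), the absolute values of the coefficients of $m_j$ and $m_{j+1}$ add up to $\max\{|1-2u|,|1-6u+6u^2|\}\le1$. This proves (a).

For (b), solve (6) starting from $m_0=0$, $m_1=\ell_0$. Put $\mu_j=(-1)^{j-1}m_j$ and $g_j=(2\mu_j-\mu_{j-1})/\ell_{j-1}$. Then $\mu_1=x_1-a$, $g_1=2$, and
$$\mu_{j+1}=2\mu_j+\ell_jg_j,\qquad g_{j+1}=2g_j+3\mu_j/\ell_j .$$
By induction, $\mu_j\ge2^{j-1}(x_j-a)$ and $g_j\ge2^j$. Hence $\mu_{k+1}\ge2^kh$, with equality for $k=0,1$. After normalizing the last slope to one we obtain $-v''(a)=2(-1)^k/\mu_{k+1}$. This equals $2/h$ for $k=0$ and $-1/h$ for $k=1$, and its absolute value is at most $1/(2h)$ for $k\ge2$. $\square$

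**Theorem 2.2.** *The local problem has the following properties.*

(a) *The set $\operatorname{dom}V=\{V<\infty\}$ is a product of two intervals, and $V(p,q)-4(p^2+pq+q^2)/h$ is convex.*

(b) *If $(p,q),(\tilde p,\tilde q)\in\operatorname{dom}V$, $p\ne\tilde p$ and $q\ne\tilde q$, then*
$$-\frac2h\le\frac{V(\tilde p,\tilde q)-V(\tilde p,q)-V(p,\tilde q)+V(p,q)}{(\tilde p-p)(\tilde q-q)}\le\frac4h.\tag{7}$$

(c) *On $\operatorname{dom}V$ we have $\|f'_{\tilde p,\tilde q}-f'_{p,q}\|_\infty\le\max\{|\tilde p-p|,|\tilde q-q|\}$.*

(d) *If (4) holds, then $\operatorname{dom}V=\mathbf R^2$, each $f_{p,q}$ is a cubic polynomial near $a$ and near $b$, and $V$ has the locally Lipschitz gradient*
$$\nabla V(p,q)=2\big(-f''_{p,q}(a),\,f''_{p,q}(b)\big).\tag{8}$$

**Proof:** Let $H$ be the cubic polynomial satisfying the boundary conditions in (3). It is affine in $(p,q)$, and $\|H''\|_{L^2}^2$ differs from $4(p^2+pq+q^2)/h$ by an affine function. A feasible function has the form $H+u$, where $u$ and $u'$ vanish at $a$ and $b$, and $u''$ is orthogonal to $H''$. Thus $V-\|H''\|_{L^2}^2$ is the minimum of $\|u''\|_{L^2}^2$ under constraints that are jointly convex in $(p,q,u)$. It is therefore convex.

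Let $\chi$ be smooth, $0\le\chi\le1$, with $\chi=1$ near $a$ and $\chi=0$ near $b$. Then $\chi f_{p,q}+(1-\chi)f_{\tilde p,\tilde q}$ is feasible for $(p,\tilde q)$. This proves (a).

We next prove (b), (c) and (8) when the inequality constraints are imposed only on a finite set $Y\subset(a,b)$. Choose smooth functions $N_1,N_2$ supported near $a$ and $b$, respectively, and away from $Y$, with $N_1(a)=N_2(b)=0$ and $N_1'(a)=N_2'(b)=1$. The second derivatives of the feasible functions form a set $C+g$, where $C\subset L^2$ is a fixed nonempty closed convex set and $g=pN_1''+qN_2''$. Hence $V=\operatorname{dist}^2(-g,C)$, and $f''_{p,q}-g$ is the projection of $-g$ on $C$. Consequently $f_{p,q}$ is continuous in $(p,q)$, and $V$ is continuously differentiable with
$$\partial_pV=2\int_a^b f''_{p,q}N_1''=-2f''_{p,q}(a).$$
The last equality holds because $f_{p,q}$ is cubic on the support of $N_1$. The derivative in $q$ is found in the same way.

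Inactive constraints can be dropped, so $f_{p,q}$ is the cubic spline with the given boundary data that interpolates the active bounds on the active set $X\subset Y$. There are finitely many choices of the active bounds. Each defines an affine function of $(p,q)$ with linear part $v_X$. On a segment, two distinct affine functions agree in at most one point, so a continuous selection of finitely many of them is piecewise affine. Therefore
$$f_{\tilde p,\tilde q}-f_{p,q}=\sum_j\lambda_j\,v_{X_j}(\tilde p-p,\tilde q-q),\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=1,\tag{9}$$
where each $X_j$ is the active set at some point of the segment from $(p,q)$ to $(\tilde p,\tilde q)$. Lemma 2.1(a) now gives (c). By (8), (9) and Lemma 2.1(b),
$$-\frac2h\le\frac{\partial_pV(p,\tilde q)-\partial_pV(p,q)}{\tilde q-q}\le\frac4h,$$
and integration in $p$ gives (7).

Consider now general constraints. The sets $\{f\in C[a,b]:f(t)\notin[e(t),d(t)]\}$, $t\in(a,b)$, are open in a separable metric space, so countably many of them have the same union. Hence there are finite sets $Y_1\subset Y_2\subset\cdots$ such that a continuous function satisfying the constraints on all $Y_k$ satisfies them on $(a,b)$. Let $V_k$ and $f^k_{p,q}$ correspond to $Y_k$.

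For $(p,q)\in\operatorname{dom}V$ we have $V_k\le V$, so the sequence $f^k_{p,q}$ is bounded in $W^{2,2}$. Each weak limit point is feasible for (3). By lower semicontinuity and uniqueness it equals $f_{p,q}$, and $V_k\to V$. Thus $f^k_{p,q}\to f_{p,q}$ in $W^{2,2}$, and hence in $C^1$. Statements (b) and (c) pass to the limit.

Finally, assume (4). Let $N$ be a smooth function on $[0,\infty)$ vanishing on $[1,\infty)$, with $N(0)=0$ and $N'(0)=1$. For any real $s$, adding $s\epsilon N((t-a)/\epsilon)$ to a feasible function preserves the inequality constraints if $\epsilon$ is small. The same applies at $b$. Thus $V$ is finite everywhere and, being convex, is bounded on each closed disk $B$.

For $(p,q)\in B$, the derivatives of all $f^k_{p,q}$ are bounded by $|p|+(hV(p,q))^{1/2}$, hence uniformly. By (4), there is $\ell>0$, independent of $k$ and of $(p,q)\in B$, such that no constraint is active within distance $\ell$ of $a$ or $b$. On these two end intervals $f^k_{p,q}$ and its limit are cubic, so $\nabla V_k$ converges pointwise to the right side of (8). By (9), Lemma 2.1(a) and its mirror image at $b$, the gradients $\nabla V_k$ have the common Lipschitz constant $12/\ell$ on $B$ in the maximum norm. They therefore converge uniformly on $B$, and (d) follows. $\square$

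## 3. Diagonal dominance of the reduced problem

Let $\|\cdot\|$ denote the maximum norm in $\mathbf R^n$. By Theorem 2.2(a), the set $D=\{\phi<\infty\}$ is a product of intervals, and $\phi-Q$ is convex, where
$$Q(z)=\sum_{i=1}^{n-1}\frac4{h_i}(z_i^2+z_iz_{i+1}+z_{i+1}^2)\ge2\sum_{i=1}^nw_iz_i^2.\tag{10}$$
For $z\in D$, let $f_z$ be the function obtained by joining the solutions of the local problems. Let $T_i(z)$ be the minimizer of $\phi$ in the $i$th variable when the other variables are fixed. It exists and is unique, being the slope at $t_i$ of the solution of (1) with the other slopes prescribed. The map $T=(T_1,\dots,T_n)$ sends $D$ into $D$, and $T(z^*)=z^*$. Under (4) we also use the jumps
$$R_i(z)=f_z''(t_i-)-f_z''(t_i+),\qquad\text{where } f_z''(t_1-)=f_z''(t_n+)=0.$$

**Theorem 3.1.** *Let $e$ and $d$ be any functions for which (1) is feasible. Then, for all $z,\tilde z\in D$ and all $i$,*
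$$|T_i(z)-T_i(\tilde z)|\le\frac1{2w_i}\Big(\frac{|z_{i-1}-\tilde z_{i-1}|}{h_{i-1}}+\frac{|z_{i+1}-\tilde z_{i+1}|}{h_i}\Big)\le\frac12\|z-\tilde z\|,\tag{11}$$
*and*
$$\tfrac23\|T(z)-z\|\le\|z-z^*\|=\|f_z'-(f^*)'\|_\infty\le2\|T(z)-z\|.\tag{12}$$
*If in addition (4) holds, then $D=\mathbf R^n$, the function $\phi$ has the locally Lipschitz gradient $2R$, and*
$$\|z-z^*\|\le\max_i\frac{|R_i(z)|}{2w_i},\qquad\|f_z''-(f^*)''\|_{L^2}^2\le\sum_{i=1}^n\frac{R_i(z)^2}{2w_i}.\tag{13}$$

**Proof:** Let $g$ and $\tilde g$ be $\phi$ as a function of its $i$th variable, with the other variables taken from $z$ and $\tilde z$, respectively. They have the same domain. Let $s$ and $\tilde s$ be their minimizers. Both functions remain convex after the function $x\mapsto4w_ix^2$ is subtracted, so
$$g(\tilde s)-g(s)\ge4w_i(s-\tilde s)^2,\qquad\tilde g(s)-\tilde g(\tilde s)\ge4w_i(s-\tilde s)^2.$$
The sum of the left sides consists of one mixed difference of $\phi_{i-1}$ and one of $\phi_i$. By (7),
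$$8w_i(s-\tilde s)^2\le4|s-\tilde s|\Big(\frac{|z_{i-1}-\tilde z_{i-1}|}{h_{i-1}}+\frac{|z_{i+1}-\tilde z_{i+1}|}{h_i}\Big),$$
which proves (11). The inequalities in (12) follow from $\|T(z)-z^*\|\le\frac12\|z-z^*\|$. The equality follows from Theorem 2.2(c) and $f_z'(t_i)=z_i$.

Assume (4). The statements on $D$ and $\nabla\phi$ follow from Theorem 2.2(d). The difference quotients of $g'$ are at least $8w_i$, and $g'(z_i)=2R_i(z)$. Hence
$$z_i-T_i(z)\ \text{ lies between }\ 0\ \text{ and }\ R_i(z)/(4w_i).\tag{14}$$
Together with (12), this gives the first estimate in (13). With $\zeta=z^*-z$, the convexity of $\phi-Q$ and (10) give
$$\phi(z^*)-\phi(z)\ge\sum_i\big(2R_i(z)\zeta_i+2w_i\zeta_i^2\big)\ge-\sum_i\frac{R_i(z)^2}{2w_i}.$$
Since $(f^*)''$ is the element of least norm in a convex set containing $f_z''$, we also have $\|f_z''-(f^*)''\|_{L^2}^2\le\phi(z)-\phi(z^*)$. This completes the proof. $\square$

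**Corollary 3.2.** (a) *For every $z^0\in D$, the Jacobi iterates $z^{k+1}=T(z^k)$ satisfy $\|z^k-z^*\|\le2^{-k}\|z^0-z^*\|$. If each sweep updates first the odd and then the even coordinates, the factor $2^{-k}$ can be replaced by $2\cdot4^{-k}$.*

(b) *Let two feasible problems have the same knots, data and constraints on $[t_j,t_m]$, and let $\delta_i$ be the difference of their optimal slopes at $t_i$. Then*
$$|\delta_i|\le\max\{2^{j-i}|\delta_j|,\ 2^{i-m}|\delta_m|\},\qquad j\le i\le m.$$

**Proof:** By (11), the error in an updated coordinate is at most half the larger error in its neighbors. This gives (a). Applied on $[t_j,t_m]$, (11) gives $|\delta_i|\le\frac12\max\{|\delta_{i-1}|,|\delta_{i+1}|\}$ for $j<i<m$. If $\delta_i\ne0$, pass repeatedly to a neighbor where $|\delta|$ is at least doubled. The path cannot turn back, so it ends at $j$ or $m$, and (b) follows. $\square$

An evaluation of $T$ requires scalar minimizations. We now describe a procedure that avoids them and uses only the signs of the jumps. Sign-based gradient steps are well known, see [4, 11]. The role of Theorem 3.1 is to supply step lengths that involve no Lipschitz constant. We put $\operatorname{sgn}0=1$.

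**Corollary 3.3.** *Assume (4).*

(a) *Let $\|z^0-z^*\|\le\rho_0$ and $\eta\ge0$. Define*
$$z_i^{k+1}=z_i^k-\frac{\rho_k}4\operatorname{sgn}\tilde R_i^k,\qquad\rho_{k+1}=\frac34\rho_k+\eta,\tag{15}$$
*where $|\tilde R_i^k-R_i(z^k)|\le4w_i\eta$. Then $\|z^k-z^*\|\le\rho_k\le(3/4)^k\rho_0+4\eta$.*

(b) *Let $z^0\in\mathbf R^n$ and $\epsilon>0$, and let $K$ be the least nonnegative integer with $2^K\epsilon\ge3\|z^0-z^*\|$. Without knowing $K$, one can find $z$ with $\|z-z^*\|\le\epsilon$ by solving exactly at most $(n-1)(7K+4)$ local problems.*

**Proof:** Suppose that $\|z^k-z^*\|\le\rho_k$ and $\tilde R_i^k\ge0$. By (14), $T_i(z^k)\le z_i^k+\eta$. By (11),
$$z_i^k-\rho_k\le z_i^*\le z_i^k+\eta+\rho_k/2.$$
Thus $|z_i^{k+1}-z_i^*|\le\rho_{k+1}$. The case $\tilde R_i^k<0$ is symmetric, and (a) follows by induction.

For (b), let $\mathbf u_i$ be the $i$th unit vector. The inequality $\|T(z^0)-z^0\|\le\rho$ is equivalent to
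$$R_i(z^0-\rho\mathbf u_i)\le0\le R_i(z^0+\rho\mathbf u_i),\qquad i=1,\dots,n.$$
Since $R_i$ depends only on $z_{i-1},z_i,z_{i+1}$, all coordinates of one parity can be shifted together. The test therefore costs four evaluations of $R$.

Apply it with $\rho=2^{j-1}\epsilon$, $j=0,1,\dots$, until it succeeds. By (12), this happens for some $j\le K$, and then $\|z^0-z^*\|\le\rho_0:=2^j\epsilon$. Since $(3/4)^3<1/2$, it suffices to perform $3j$ steps of (15) with $\eta=0$. In total there are $7j+4$ evaluations of $R$, each consisting of $n-1$ local problems. $\square$

**Remark 3.1.** Under (4), the second estimate in (13) and the local Lipschitz continuity of $R$ show that, for each of the above iterations with exact evaluations, $f_{z^k}\to f^*$ in $W^{2,2}$ with the same geometric ratio. The multiplicative constant in this last estimate depends on the problem.

**Remark 3.2.** We measure cost in local problems. For constraints that are linear between the knots, these are solved by the algebraic procedure of [7, Section 3]. For general constraints they have to be approximated, and $\eta$ in (15) accounts for the resulting error.

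## 4. A lower bound for continuous constraints

We show that the order in Corollary 3.3(b) cannot be improved. Let $n\ge3$, $t_i=6i$, $y_i=4$ and $e\equiv0$. Dilating both axes by the same factor leaves the slopes unchanged, so this setting can be transferred to $[0,1]$. Let $\mathcal C_n$ be the class of continuous functions $d>0$ with $d(t_i)>4$ for all $i$, for which $\|z^*\|\le6$. These strips satisfy (4) and $\inf(d-e)>0$.

A *query* is a triple $(i,p,q)$. Its answer is the germ at $(p,q)$ of the solution map of (3). Thus it includes the solution itself, the value of $\phi_i$, and all derivatives of $\phi_i$ that exist there. A *method* obtains information about $d$ only from queries, which it chooses adaptively and deterministically.

**Theorem 4.1.** *There are absolute constants $\kappa,\theta\in(0,1)$ with the following property. For every $n\ge3$ and every method making at most $N$ queries, there is $d\in\mathcal C_n$ for which the output $\hat z$ satisfies*
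$$\|\hat z-z^*\|\ge\kappa\,\theta^{N/(n-2)}.$$

Accuracy $\epsilon<\kappa$ on $\mathcal C_n$ therefore requires at least $(n-2)\log(\kappa/\epsilon)/\log(1/\theta)$ queries. By Corollary 3.3 with $z^0=0$, $(n-1)(7\lceil\log_2(18/\epsilon)\rceil+4)$ queries suffice.

The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [12]. The main task is to realize a large family of perturbations of $\phi$ by constraints. We prescribe the local solutions first and obtain $d$ from their envelope. For $r>0$, let $\Gamma_r$ be the set of $\gamma\in C^2(\mathbf R)$ supported in $[-r,r]$ with $|\gamma''|\le1/4$.

**Lemma 4.2.** *There are $r\in(0,1)$ and a compact interval $W\subset(0,3)$ such that, for each $\gamma\in\Gamma_r$, there is a family of functions*
$$F_p^\gamma(t)=\alpha(\sigma-t)_+^3-\beta(\tau-t)_+^3,\qquad p\in\mathbf R,\quad t\ge0,\tag{16}$$
*continuous in $(p,t)$, with $\alpha>0$, $\beta\ge0$, $\sigma\in(0,3)$ and $\tau\in W$ depending on $p$ and $\gamma$, which has the following properties.*

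(a) *$F_p^\gamma(0)=4$, $(F_p^\gamma)'(0)=p$, $F_p^\gamma\ge0$ and $F_p^\gamma(\sigma)=0$.*

(b) *If $\beta(p)>0$, then $F_p^\gamma(\tau(p))\ge F_{\tilde p}^\gamma(\tau(p))$ for all $\tilde p\in\mathbf R$. Moreover, $\max_{|p|\le r}F_p^\gamma>0$ on $W$.*

(c) *$(F_p^\gamma)''(0)=-12-\frac{15}4p-\frac12\gamma'(p)$ for $|p|\le r$, and $(F_{p_0}^0)''(0)=0$ for some $p_0\in(-6,0)$.*

(d) *$F_p^\gamma$ depends on $\gamma$ only through $\gamma(p)$ and $\gamma'(p)$.*

**Proof:** For $\alpha>0$ and $0<\tau<\sigma$, put $\beta=(\alpha\sigma^3-4)/\tau^3$ and let $F$ be the right side of (16). Then $F(0)=4$ and $F''''=6\alpha\delta_\sigma-6\beta\delta_\tau$, where $\delta_x$ is the unit mass at $x$. If $\beta\ge0$, then $F>0$ on $[0,\sigma)$, because the linear function $\alpha^{1/3}(\sigma-t)-\beta^{1/3}(\tau-t)$ is positive at $0$ and at $\tau$. The quantities
$$p=F'(0)=3\beta\tau^2-3\alpha\sigma^2,\qquad M=F''(0)=6\alpha\sigma-6\beta\tau,\qquad E=\int_0^\infty(F'')^2$$
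are smooth functions of $(\alpha,\sigma,\tau)$.

Let a dot denote differentiation along a curve of parameters, and let $v=\dot F$ at fixed $t$. Then $v(0)=v(\sigma)=0$ and $v'(0)=\dot p$. Integration by parts gives
$$\dot E+2M\dot p=-12\beta v(\tau),\qquad v(\tau)=(\sigma-\tau)^2\big((\sigma-\tau)\dot\alpha+3\alpha\dot\sigma\big).\tag{17}$$
If $v(\tau)=0$, that is, $\dot\alpha=-3\alpha\dot\sigma/(\sigma-\tau)$, then differentiation of $p$ and $M$ yields
$$\dot p=\lambda_1+\lambda_2,\qquad-\dot M=\Big(\frac1\sigma+\frac3\tau\Big)\lambda_1+\frac4\tau\lambda_2,\tag{18}$$
where $\lambda_1=-6\alpha\sigma\dot\sigma$ and $\lambda_2=-3\beta\tau\dot\tau$.

At $(\alpha,\sigma,\tau)=(1,2,1)$ we have $\beta=4$ and $(p,M,E)=(0,-12,48)$, and the two coefficients in the second equation of (18) are $7/2$ and $4$. If $\dot p=\dot M=\dot E=0$ there, then (17) gives $v(\tau)=0$ and (18) gives $\dot\sigma=\dot\tau=0$, whence $\dot\alpha=0$. Thus $(p,M,E)$ are smooth local coordinates.

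For $|p|\le r$, define $F_p^\gamma$ by
$$E=48+24p+\tfrac{15}4p^2+\gamma(p),\qquad M=-\tfrac12\,dE/dp.$$
Since $|\gamma'|\le r$ and $|\gamma|\le r^2$, we can choose $r$ so small that all these curves stay in a coordinate neighborhood where $\beta>0$, $\sigma<3$, $1/\sigma+3/\tau<29/8$ and $4/\tau>31/8$. Use $p$ as the parameter. By (17), $v(\tau)=0$. Since $-\dot M\in[29/8,31/8]$, (18) gives $\lambda_1,\lambda_2>0$, that is, $\dot\sigma<0$ and $\dot\tau<0$. The parameters at $p=\pm r$ do not depend on $\gamma$. Put $W=[\tau(r),\tau(-r)]$.

Continue the curve from both ends by keeping $\tau$ and $x=\alpha(\sigma-\tau)^3$ constant. Then again $v(\tau)=0$, and $dp/d\sigma=-6x\sigma/(\sigma-\tau)^3$. As $\sigma$ decreases to $\tau$, $\beta$ increases and $p\to+\infty$. As $\sigma$ increases, $\beta$ decreases and vanishes at
$$\sigma_0=\tau\big/\big(1-(x/4)^{1/3}\big),$$
where $p=-12/\sigma_0$. For $\tau=x=1$ we have $\sigma_0=2.70\ldots$, so $2<\sigma_0<3$ if $r$ is small. For $p\le-12/\sigma_0$, put $F_p^\gamma(t)=4(1+pt/12)_+^3$, with $\beta=0$ and $\tau=\tau(-r)$.

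Properties (a), (d) and the formula in (c) hold by construction. For $\gamma=0$, $M$ is negative at $p=0$ and positive at $p=-12/\sigma_0$, which gives $p_0$.

It remains to prove (b). Let $p>-12/\sigma_0$, $p\ne\pm r$, and $v=\partial_pF_p^\gamma$. For $t\ge\tau$,
$$v(t)=3\alpha\dot\sigma\,(\sigma-t)_+^2\,\frac{t-\tau}{\sigma-\tau}\le0.$$
On $[0,\tau]$, $v$ is a cubic vanishing at both ends, with $v'(0)=1$ and $v'(\tau)\le0$. By (5), it is nonnegative there. For $p<-12/\sigma_0$ we have $v\ge0$ everywhere.

Now fix $p$ with $\beta(p)>0$. Since $\tau$ is a nonincreasing function, $\tilde p\mapsto F_{\tilde p}^\gamma(\tau(p))$ is nondecreasing for $\tilde p\le p$ and nonincreasing for $\tilde p\ge p$. This proves the first part of (b). The second holds because each point of $W$ equals $\tau(p)<\sigma(p)$ for some $|p|\le r$. $\square$

**Proof of Theorem 4.1:** We first construct a family of strips. Let $\gamma_1=0$, $\gamma_2,\dots,\gamma_{n-1}\in\Gamma_r$ and $P>6$. For $0\le t\le3$ and $1\le i\le n-1$, put
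$$G^\gamma(t)=\max_{|p|\le P}F_p^\gamma(t)+\operatorname{dist}(t,W),\qquad d(t_i+t)=G^{\gamma_i}(t),\qquad d(t_{i+1}-t)=G^0(t).$$
The values $G^\gamma(0)$ and $G^\gamma(3)$ do not depend on $\gamma$. Hence $d$ is well defined and continuous. It is positive, and $d(t_i)>4$.

For $|p|,|q|\le P$, the solution of (3) is
$$f(t)=F_p^{\gamma_i}(t-t_i)+F_{-q}^0(t_{i+1}-t).\tag{19}$$
Indeed, the two terms have disjoint supports and $f$ is feasible. By Lemma 4.2, the measure $f''''$ has its positive masses where $f=e$ and its negative masses where $f=d$. For every feasible $g$ we therefore have $\int f''(g-f)''=\langle f'''',g-f\rangle\ge0$, so $f$ is optimal.

By (19) and Lemma 4.2(c), if $\|z\|\le P$, $1<i<n$ and $|z_i|\le r$, then
$$2R_i(z)=15z_i+\gamma_i'(z_i).$$
If $c_i\in[-r,r]$ are zeros of these functions, then $R$ vanishes at $(p_0,c_2,\dots,c_{n-1},-p_0)$. By (13), this vector is $z^*$, and so $d\in\mathcal C_n$.

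We now choose the $\gamma_i$ in response to the method. Fix $\omega\in C^2(\mathbf R)$ supported in $[-1,1]$ with $\omega(x)=x$ for $|x|\le1/2$. Fix $\nu\in(0,1/3]$ with $15\nu\|\omega''\|_\infty\le1/4$. For each $1<i<n$ we maintain a triple $(\gamma,c,\rho)$, initially $(0,0,r)$, such that $\gamma\in\Gamma_r$ and
$$15x+\gamma'(x)=15(x-c)\quad\text{on }[c-\rho,c+\rho]\subset[-r,r].\tag{20}$$
To *update the triple at a number $p$*, choose $s\in\{-1,1\}$ with $s(p-c)\le0$ and put
$$\gamma^{\rm new}(x)=\gamma(x)-15s\nu\rho^2\,\omega\Big(\frac{x-c}\rho\Big),\qquad c^{\rm new}=c+s\nu\rho,\qquad\rho^{\rm new}=\frac{\nu\rho}2.$$
The function $\gamma$ changes only on an interval where $\gamma''=0$, so $\gamma^{\rm new}\in\Gamma_r$. The new interval lies in $[c-\rho/2,c+\rho/2]$, so (20) is preserved. Moreover,
$$|p-c^{\rm new}|\ge\nu\rho=2\rho^{\rm new}.\tag{21}$$
Since the intervals are nested, later updates do not change $\gamma$ near $p$.

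On receiving a query $(i,p,q)$, update the $i$th triple at $p$ if $i>1$, and answer by (19) with the current $\gamma_i$. When the method stops, some triple, say the $j$th, has been updated $k\le N/(n-2)$ times. Update it once more at $\hat z_j$.

Choose $P>6$ larger than the absolute values of all queried slopes, and construct $d$ from the final $\gamma_i$. By Lemma 4.2(d), all the answers given are correct for this $d$, so the method returns $\hat z$ on it. By (21),
$$|\hat z_j-z_j^*|\ge\nu r(\nu/2)^k.$$
The theorem follows with $\kappa=\nu r$ and $\theta=\nu/2$. $\square$

**Remark 4.1.** The theorem covers Newton-type methods for (2), since the answers contain the local second derivatives. It is a worst-case statement for continuous constraints. It does not exclude faster convergence for narrower classes, such as constraints that are linear between the knots.

## 5. Examples

The following examples, all computed exactly, show the sharpness of Theorems 2.2 and 3.1.

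**Example 5.1.** Without constraints, the quotient in (7) equals $4/h$. On any mesh, with $\zeta=z-z^*$,
$$R_i(z)=2\zeta_{i-1}/h_{i-1}+4w_i\zeta_i+2\zeta_{i+1}/h_i .$$
If $\zeta_i=1$ for all $i$, then $T(z)-z^*=-\zeta/2$, and the first inequality in (12) is an equality. If $\zeta_i=(-1)^i$, then $T(z)-z^*=\zeta/2$, and equality holds in (11) with $\tilde z=z^*$, in the last inequality of (12), and in both parts of (13). Thus the unconstrained spline is a worst case for all these estimates.

**Example 5.2.** Let $e(x)=d(x)$ at one point $x\in(a,b)$, with no other constraints. Then $f_{p,q}=f_{0,0}+v_{\{x\}}(p,q)$. By (8) and Lemma 2.1(b), the quotient in (7) equals $-2/h$, wherever $x$ lies.

**Example 5.3.** Let $n=2$, $[t_1,t_2]=[0,1]$, $y_1=y_2=1$, $e\equiv0$, $d\equiv2$ and $z=(-s,s)$. For $0\le s\le4$ we have $f_z(t)=1-st(1-t)$. For $4\le s\le6$, $f_z$ is symmetric about $1/2$ and equals $(1-2t)^2(1+(4-s)t)$ on $[0,1/2]$. Indeed, this function is feasible, and its fourth derivative is a nonnegative mass at the touching point $1/2$. Hence
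$$\phi(-s,s)=4s^2+12(s-4)_+^2,\qquad0\le s\le6.$$
The second derivative jumps at $s=4$. Thus the Lipschitz continuity of $\nabla\phi$ in Theorem 3.1 cannot be strengthened to differentiability, even for constant constraints.
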